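# Concentration and anomalous large deviations of the random scan Gibbs sampler under Dobrushin's uniqueness condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical means of the stationary random scan Gibbs sampler under Dobrushin's condition in the Wasserstein metric. When the one-site conditional laws have uniform exponential moments, we characterize the Lipschitz observables whose upper deviations are exponentially unlikely. If moreover the conditional expectations of the observable have Weibull tails of index $p$, we find the exact large deviation rate, whose speed is $n^{p/(p+1)}$. For uniformly sub-Gaussian conditional laws we prove an explicit concentration inequality with the optimal exponent $2/3$. Finally, we show that Dobrushin's condition for an arbitrary metric, and even a weaker condition on pairwise maximal correlations, implies McDiarmid's inequality with a constant independent of the dimension and of the state space.

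## 1 Introduction

Consider a Gibbs probability measure on $E^N$, $N\ge2$,
$$\mu(dx)\propto e^{-V(x^1,\dots,x^N)}\,\pi(dx^1)\cdots\pi(dx^N),$$
where $V$ is real-valued and $\pi$ is $\sigma$-finite. Write $\mu_i(\cdot|x)$ for the conditional law of $x^i$ given the other coordinates. At step $k$, the random scan Gibbs sampler draws an independent uniform index $\sigma_k$ in $[N]=\{1,\dots,N\}$ and obtains $X_k$ from $X_{k-1}$ by resampling that coordinate from its conditional law. One then estimates $\mu(f)$ by
$$\bar f_n=\frac1n\sum_{k=1}^n f(X_k).$$

For the systematic scan, Wang and Wu [17] proved Gaussian concentration of empirical means under a strengthened Dobrushin condition, with sub-Gaussian conditional laws. For the random scan, Wang [16] obtained geometric convergence of the law of $X_n$. He left open, in [16, Remark 2.4], whether $\bar f_n$ concentrates exponentially under Dobrushin's condition.

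The answer is negative, and our purpose is to determine what holds instead. The scan can miss some coordinates for a long time while they sit at an atypical value. Theorem 2.2 shows that, under a regularity assumption on tails, one such episode gives the exact large deviation rate. Theorem 2.1 is a nonasymptotic bound of the corresponding order for sub-Gaussian conditional laws. Theorem 2.3 treats observables with bounded differences and adds nothing to the hypotheses of [16].

The closest earlier results are the following.

* Exponential bounds are known for bounded observables under a spectral gap [8, 14], and for contracting chains with bounded jumps [9]. Stretched exponential upper bounds for unbounded observables follow from drift conditions [1, 5], with constants depending on the drift and minorization (or contraction) data. Theorem 2.1 uses the coordinate structure to remove the dependence on $N$.
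* Anomalous speeds are known for certain functionals of the Ornstein–Uhlenbeck process [15]. Here they are created by the scan, and they occur already for linear functions of independent Gaussian variables.
* The concentration inequalities for $\mu$ in [3, 12] use the Dobrushin matrix of the discrete metric. Those of [18] concern functions that are Lipschitz for the metric defining the matrix. In Theorem 2.3 the observable need not even be continuous for that metric. Its hypothesis was introduced, for finite spin spaces, by Leake and Oveis Gharan [13], who deduced spectral independence and rapid mixing.

Section 2 contains the statements and Section 3 the proofs.

## 2 Main results

We keep the setting of [16]. The space $E$ is Polish, $d$ is a lower semi-continuous metric on $E$, and all functions are Borel. The laws $\mu_i(\cdot|x)$ are defined by their densities for every $x$. They and $\mu$ have finite first moments. Put
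$$P_if(x)=\int f(x^1,\dots,y,\dots,x^N)\,\mu_i(dy|x),\qquad Q_i=I-P_i,\qquad P=\frac1N\sum_iP_i .$$
**Throughout, $X_0$ has law $\mu$.**

With $W_{1,d}$ the $L^1$-Wasserstein distance, define
$$c_{ij}=\sup_{x=y\text{ off }j}\frac{W_{1,d}(\mu_i(\cdot|x),\mu_i(\cdot|y))}{d(x^j,y^j)},\qquad \delta_j(f)=\sup_{x=y\text{ off }j}\frac{|f(x)-f(y)|}{d(x^j,y^j)} .$$
We call $f$ Lipschitz if all $\delta_j(f)$ are finite. The two forms of Dobrushin's condition in [16] are
$$\text{(H1)}\quad r_\infty=\max_i\sum_jc_{ij}<1,\qquad\qquad\text{(H2)}\quad r_1=\max_j\sum_ic_{ij}<1 .$$
Either implies

**(H)** the matrix $C=(c_{ij})$ has finite entries and spectral radius $r<1$.

Under (H) we associate with $f$ the row vector $w=\delta(f)(I-C)^{-1}$. We use two conditions on the one-site laws.

**(G)** For some $\alpha>0$, all $i,x$, all 1-Lipschitz $\varphi:E\to\mathbb R$ centered under $\mu_i(\cdot|x)$, and all real $\theta$,
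$$\int e^{\theta\varphi(y)}\mu_i(dy|x)\le e^{\theta^2\alpha^2/2}.$$

**(E)** For some $\theta_0>0$,
$$\sup_{i,x}\iint e^{\theta_0d(y,z)}\mu_i(dy|x)\mu_i(dz|x)<\infty .$$

**Theorem 2.1. (Concentration inequality)** *Assume (H) and (G). Let $f$ be Lipschitz and nonconstant, $n\ge1$ and $t>0$.*

*(a) We have*
$$\mathbb P(\bar f_n-\mu(f)>t)\le3\exp\left(-\min\left\{\frac{nt^2}{49N\alpha^2|w|_2^2},\ \Big(\frac{nt}{6N\alpha|w|_\infty}\Big)^{2/3}\right\}\right).$$

*(b) In particular, if (H2) holds and $\max_i\delta_i(f)\le1/N$, then with $\tau=(1-r_1)t/\alpha$,*
$$\mathbb P(\bar f_n-\mu(f)>t)\le3\exp\Big(-\min\big\{n\tau^2/49,\ (n\tau/6)^{2/3}\big\}\Big).\tag{2.1}$$

In (2.1), $n$ counts single-site updates and $N$ does not appear.

For $U\subset[N]$, let $f_U=\mu(f\mid x^j,\ j\notin U)$.

**Theorem 2.2. (Large deviations)** *Fix $\mu$ satisfying (H) and (E), and a Lipschitz function $f$.*

*(a) If every $P_jf$ is $\mu$-essentially bounded above, then*
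$$\limsup_{n\to\infty}\frac1n\log\mathbb P(\bar f_n-\mu(f)>t)<0\qquad\text{for all }t>0 .$$
*Otherwise this sequence tends to $0$ for all $t>0$.*

*(b) Suppose that for some $p\ge1$ the limits*
$$a_U=-\lim_{h\to\infty}h^{-p}\log\mu(f_U>h)\in(0,\infty],\qquad\emptyset\ne U\subsetneq[N],$$
*exist and are not all infinite. Then for every $t>0$,*
$$\lim_{n\to\infty}\frac{\log\mathbb P(\bar f_n-\mu(f)>t)}{n^{p/(p+1)}}=-(p+1)\min_{\emptyset\ne U\subsetneq[N]}\left[a_U\Big(\frac tp\log\frac N{|U|}\Big)^p\right]^{1/(p+1)}.\tag{2.2}$$

The third theorem does not depend on a choice of metric. The maximal correlation of two random variables is the supremum of the correlations between square-integrable functions of them. For $i\ne j$, let $r_{ij}$ be the supremum of the maximal correlation of $x^i$ and $x^j$ given the other coordinates. The supremum runs over all values of those coordinates for which the conditional density is normalizable. Put $r_{ii}=0$, and let $\varrho$ be the largest eigenvalue of the symmetric matrix $R=(r_{ij})$. Write
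$$\operatorname{osc}_i(f)=\sup_{x=y\text{ off }i}|f(x)-f(y)|,\qquad|\operatorname{osc}f|^2=\sum_i\operatorname{osc}_i(f)^2 .$$

**Theorem 2.3. (Bounded differences)** *Assume $\varrho<1$. This holds, with $\varrho\le r$, whenever (H) holds for some metric $d$. Put $K_\varrho=\exp\big(c/(1-\varrho)^2\big)$, where $c$ is a sufficiently large absolute constant. For every bounded nonconstant $f$:*

*(a) $\ \log\mu\big(e^{f-\mu(f)}\big)\le\frac12K_\varrho|\operatorname{osc}f|^2$.*

*(b) For $n\ge1$ and $t>0$, with $m=(1-\varrho)n/N$ and $\tau=t/(K_\varrho^{1/2}|\operatorname{osc}f|)$,*
$$\mathbb P(\bar f_n-\mu(f)>t)\le3\exp\Big(-\min\big\{m\tau^2/49,\ (m\tau/6)^{2/3}\big\}\Big).\tag{2.3}$$

**Remark 2.4.** Let $\mu$ be Gaussian on $\mathbb R^N$ and satisfy (H) for the usual metric, and let $f\neq0$ be linear. Then $p=2$, and the limit in (2.2) is
$$-\frac32\min_U\left(\frac{t\log(N/|U|)}{\sqrt{\operatorname{Var}_\mu(f_U)}}\right)^{2/3}.$$
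For independent standard coordinates and $f=N^{-1}\sum_ix^i$, this equals $-\frac32\big(tN\log\frac N{N-1}\big)^{2/3}$. Since $1<N\log\frac N{N-1}<1.4$, the second term in (2.1) is optimal up to an absolute factor, in every dimension.

**Remark 2.5.** The exponent $2/3$ in (2.3) cannot be increased, even for binary spins under (H1). On $\{0,1\}^N$ with the discrete metric, take
$$\mu(x)\propto\big(9^{-N}3^{x^1+\dots+x^{N-1}}\big)^{x^N},\qquad f(x)=\frac{x^1+\dots+x^{N-1}}{N-1}.$$
Given $x^N$, the other spins are independent, with mean $1/2$ or $3/4$. Given the others, $x^N=1$ has probability at most $3^{-N}$. Hence $r_\infty=1/4$. Also $9^{-N}\le\mu(x^N=1)\le1/16$, so $\mu(f)\le33/64$.

Let $n=N^2$. With probability at least $36^{-N}$, the last spin starts at $1$ and is never selected. Given this event, $\bar f_n\le1$ has mean $3/4$, so it exceeds $5/8$ with probability at least $1/3$. Thus
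$$\mathbb P(\bar f_n-\mu(f)>1/10)\ge\tfrac13\,36^{-N},$$
while $m\tau^2\asymp N^2$ and $(m\tau)^{2/3}\asymp N$.

**Remark 2.6.** Let $V=\sum_i\psi(x^i)+\sum_{i<j}J_{ij}x^ix^j$ on $\mathbb R^N$, with $\psi$ a bounded perturbation of a strongly convex function. For the usual metric, $c_{ij}\le c_\psi|J_{ij}|$. For the discrete metric, $c_{ij}=1$ whenever $J_{ij}\ne0$. Theorem 2.3 thus covers weakly coupled double-well systems to which [3, 12] do not apply. We make no claim that $K_\varrho$ has the right order as $\varrho\to1$.

## 3 Proofs of the main results

Inner products and norms are those of $L^2(\mu)$, where the $P_i$ are orthogonal projections. Set
$$D_i(x)=\int d(x^i,y)\,\mu_i(dy|x).$$
Then $D_i\in L^1(\mu)$, $\delta_i(D_i)\le1$, and $\delta_j(D_i)\le c_{ij}$ for $j\ne i$. Also $|Q_ih|\le\delta_i(h)D_i$ for Lipschitz $h$.

The first lemma is a form of the classical Dobrushin–Föllmer estimate [6, 18].

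**Lemma 3.1.** *Assume (H). For Lipschitz $f$ and $U\subset[N]$, there is a version of $f_U$, not depending on $(x^i)_{i\in U}$, such that*
$$f-f_U=\sum_{i\in U}u_i,\qquad P_iu_i=0,\qquad\delta_i(u_i)\le w_i,\qquad|u_i|\le w_iD_i .$$

*Proof.* We have $\delta_i(P_ih)=0$, and $\delta_j(P_ih)\le\delta_j(h)+\delta_i(h)c_{ij}$ for $j\ne i$. Let $T=I-N^{-1}\sum_{i\in U}Q_i$. As row vectors indexed by $U$,
$$\delta(Th)\le\delta(h)\big(I-(I-C_U)/N\big),$$
where $C_U$ is the principal submatrix of $C$. Summing the geometric series gives $N^{-1}\sum_{k\ge0}\delta_i(T^kf)\le w_i$ for $i\in U$.

Hence $u_i=N^{-1}\sum_{k\ge0}Q_iT^kf$ converges pointwise and in $L^1(\mu)$, and has the stated properties. The function $f-\sum_{i\in U}u_i=\lim_kT^kf$ does not depend on the coordinates in $U$. Since $T$ preserves conditional expectations given the remaining coordinates, it is a version of $f_U$. ∎

The next proof uses the spectral method of [8, 14], applied one coordinate at a time as in the tensorization arguments of [7].

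**Lemma 3.2.** *Let $\Pi_i$ be finitely many conditional expectations on $L^2(\mu)$ with $I-P\ge\gamma\sum_i(I-\Pi_i)$, where $\gamma>0$. Let $u=\sum_iu_i$ and $m=n\gamma$. For numbers $v_i\geq0$, not all zero, put $v=\sum_iv_i$ and $v_*=\max_iv_i$.*

*(a) If $\Pi_iu_i\le0$, $\Pi_iu_i^2\le v_i$ and $u_i\le b$ with $b>0$, then for $x>0$,*
$$\mathbb P\big(\bar u_n>2\sqrt{vx/m}+bx/m\big)\le e^{-x}.$$

*(b) If $\Pi_ie^{\theta u_i}\le e^{\theta^2v_i/2}$ for all real $\theta$, then for $t>0$,*
$$\mathbb P(\bar u_n>t)\le3\exp\Big(-\min\Big\{\frac{mt^2}{49v},\Big(\frac{mt}{6\sqrt{v_*}}\Big)^{2/3}\Big\}\Big).$$

*Proof.* (a) For $0<\theta<1/b$, put $a_i=\theta^2v_i/(1-\theta b)$ and $\varphi_i=1+a_i-\theta u_i\ge1-\theta b$. The identity
$$\frac1{\varphi_i}=\frac1{1+a_i}+\frac{\theta u_i}{(1+a_i)^2}+\frac{\theta^2u_i^2}{(1+a_i)^2\varphi_i}$$
gives $\Pi_i(1/\varphi_i)\le(1+2a_i)/(1+a_i)^2\le1$. By Cauchy–Schwarz, $(\Pi_ih)^2\le\Pi_i(\varphi_ih^2)$. Therefore, with $z=\gamma(\theta u-\sum_ia_i)$,
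$$\langle h,Ph\rangle\le\mu\big((1-z)h^2\big)\le\mu(e^{-z}h^2).$$
Since $P\ge0$ and $z$ is bounded above,
$$\|P^{1/2}e^zP^{1/2}\|=\|e^{z/2}Pe^{z/2}\|\le1 .$$
It follows that
$$\mathbb E\,e^{\sum_{k=1}^nz(X_k)}=\langle1,(P^{1/2}e^zP^{1/2})^n1\rangle\le1 .$$
Apply Markov's inequality with $\theta=(b+\sqrt{mv/x})^{-1}$.

(b) Let $x$ be the minimum in the statement. We may assume $x\ge1$. Put $M=mv/v_*$ and $b^2=2v_*(x+\log(1+M))$. Part (a) applies to the functions $\min(u_i,b)$. The remainders satisfy
$$\sum_i\mu\big((u_i-b)_+\big)\le\frac vb\,e^{-b^2/(2v_*)}\le\frac{v_*}{bm}e^{-x}\le\frac{bx}{2m}e^{-x}.$$
By Markov's inequality, outside an event of probability $2e^{-x}$,
$$\bar u_n\le2\sqrt{vx/m}+\frac{3bx}{2m}.$$
As $\log(1+M)\le\sqrt M$, we have $bx\le\sqrt{2v_*}\,(x^{3/2}+\frac12\sqrt{xM})$. So the right side is at most
$$\tfrac72\sqrt{vx/m}+3\sqrt{v_*}\,x^{3/2}/m\le t .\qquad∎$$

**Proof of Theorem 2.1.** Take $U=[N]$ in Lemma 3.1. By (G), Lemma 3.2(b) applies with $\Pi_i=P_i$, $\gamma=1/N$ and $v_i=\alpha^2w_i^2$. This proves (a). Under the hypotheses of (b), $w_i\le1/(N(1-r_1))$ for every $i$, which gives (2.1). ∎

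We next collect the $L^2$ estimates. For the spectral gap under Dobrushin's condition see [18]. The argument for (b) is the angle criterion for subspaces of [11]. For finite spaces, (a) with the discrete metric and a form of (c) are in [13].

**Lemma 3.3.** *(a) Under (H), $\varrho\le r$.*

*(b) If $\varrho<1$, then $I-P\ge\frac{1-\varrho}N(I-\Pi)$, where $\Pi h=\mu(h)$.*

*(c) If $\varrho<1$, the maximal correlation of $x^i$ and $x^j$ under $\mu$ is at most $G_{ij}$, where $G=(I-R)^{-1}$.*

*Proof.* Fix all coordinates other than $i$ and $j$. For the resulting law of $(x^i,x^j)$, let $T$ send a centered function of $x^i$ to its conditional expectation given $x^j$. The maximal correlation is $\|T\|$.

(a) The operator $T^*T$ multiplies Lipschitz constants by at most $c_{ij}c_{ji}$. If $\varphi$ is centered, bounded, Lipschitz and of $d$-bounded support, then
$$\langle\varphi,(T^*T)^k\varphi\rangle=O\big((c_{ij}c_{ji})^k\big).$$
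Such functions are dense in the centered $L^2$ space, because $(1-l\,d(\cdot,F))_+\to1_F$ as $l\to\infty$ for compact $F$. The spectral theorem gives $r_{ij}\le\sqrt{c_{ij}c_{ji}}$.

For $r'>r$, choose positive vectors with $Cy\le r'y$ and $C^{\mathsf T}z\le r'z$. By Cauchy–Schwarz, $R\sqrt{yz}\le r'\sqrt{yz}$, with products and roots taken entrywise. Hence $\varrho\le r'$.

(b) Under the same two-coordinate law, write a centered $h$ as $a(x^i)+b(x^j)+h_0$, where $a,b$ are centered and $h_0$ is orthogonal to all functions of one coordinate. This is possible since $\|T\|<1$. Then
$$Q_ih=a-Ta+h_0,\qquad Q_jh=b-T^*b+h_0 .$$
Their inner product is
$$\|h_0\|^2-\big\langle T(I-T^*T)^{1/2}a,(I-TT^*)^{1/2}b\big\rangle\ge-r_{ij}\|a-Ta\|\,\|b-T^*b\| .$$
Integrating over the fixed coordinates gives, in $L^2(\mu)$,
$$\langle Q_ih,Q_jh\rangle\ge-r_{ij}z_iz_j,\qquad z_k:=\|Q_kh\| .\tag{3.1}$$
For $\mathcal L=\sum_kQ_k$ we obtain $\|\mathcal Lh\|^2\ge(1-\varrho)\langle h,\mathcal Lh\rangle$. The kernel of $\mathcal L$ consists of the constants, because $\mu$ is equivalent to a product measure. This proves (b).

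(c) Let $\varphi(x^i)$ and $\chi(x^j)$ be centered with unit variance, and take $h=\mathcal L^{-1}\varphi$. By (3.1),
$$z_k\,((I-R)z)_k\le\langle Q_kh,Q_k\varphi\rangle\le z_k1_{k=i}.$$
Thus $((I-R)z)_k\le1_{k=i}$, which is also true when $z_k=0$. As $G$ has nonnegative entries, $z_j\le G_{ij}$. Finally, $\langle\varphi,\chi\rangle=\langle Q_jh,Q_j\chi\rangle\le z_j$. ∎

We turn to large deviations, and assume $\mu(f)=0$. Let $\ell=\lceil\log^2n\rceil$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, except that the last has length between $\ell$ and $2\ell$. For a block $b$, let $U_b=\{\sigma_k:k\in b\}$, and call $b$ *complete* if $U_b=[N]$.

The value $F_b=f_{U_b}(X_k)$ is the same for all $k\in b$ and for the time just before $b$. It vanishes on complete blocks. Put $\Lambda_U=\log(N/|U|)$ and
$$S_n=\sum_{k=1}^nf(X_k),\qquad S_n'=\sum_b|b|F_b,\qquad J=\sum_b|b|\Lambda_{U_b}.$$
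Since $\mathbb P(U_b=U)\le e^{-|b|\Lambda_U}$, and $\Lambda_U\ge1/N$ for $U\ne[N]$, we have for $0<\theta<1$
$$\mathbb Ee^{\theta J}\le\big(1+2^Ne^{-(1-\theta)\ell/N}\big)^n\longrightarrow1 .\tag{3.2}$$

**Lemma 3.4.** *Assume (H) and (E). For all $\varepsilon>0$ and $\beta<1$, and all large $n$,*
$$\mathbb P(|S_n-S_n'|>\varepsilon n)\le e^{-n^\beta}.$$

*Proof.* Constants here may depend on $\mu$, $f$ and $\varepsilon$, but not on $n$.

Let $q=(1,\dots,1)(I-C)^{-1}$, so that $(qC)_j=q_j-1$, and put $Z_k=\sum_iq_iD_i(X_k)$. With $j=\sigma_k$, let
$$d_k=d(X_{k-1}^j,X_k^j),\qquad\xi_k=D_j(X_k).$$
The triangle inequality gives $d_k\le D_j(X_{k-1})+\xi_k$. Therefore
$$Z_k-Z_{k-1}\le q_j\big(\xi_k-D_j(X_{k-1})\big)+(q_j-1)d_k\le2q_j\xi_k-d_k .$$

Set $Y_b=\sum_{k\in b}(d_k+\xi_k)$ and $\Xi_b=\sum_{k\in b}\xi_k$. Let $Z_b^-$ and $Z_b^+$ be the values of $Z$ just before $b$ and at its end. If $i\in U_b$ and $k\in b$, comparison with a time in $b$ at which $i$ is updated gives
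$$D_i(X_k)\le\max\big(1,\max_jc_{ij}\big)Y_b .$$
Together with Lemma 3.1, this yields a constant $B\ge1$ such that
$$Z_b^++Y_b\le Z_b^-+B\Xi_b,\qquad|f(X_k)-F_b|\le BY_b\quad(k\in b),\tag{3.3}$$
and $Z_b^+\le BY_b$ when $b$ is complete.

Call $b$ *calm* if it is complete and $Y_b\le\ell^2$. Let $\iota_b$ be the indicator that $b$ is incomplete, and put $\Xi_b'=(B\Xi_b-\ell^2/2)_+$. A block that is not calm satisfies
$$B\Xi_b\le\tfrac12Y_b+\tfrac12\ell^2\iota_b+\Xi_b' .$$
Sum the first inequality of (3.3) over a maximal run of consecutive such blocks:
$$\sum_{\rm run}Y_b\le2Z_{\rm start}+\sum_{\rm run}(\ell^2\iota_b+2\Xi_b').$$
A run either starts at time $0$ or follows a calm block, in which case $Z_{\rm start}\le B\ell^2$. Consequently
$$\sum_b(Y_b-2B\ell^2)_+\le2Z_0+\sum_b(\ell^2\iota_b+2\Xi_b').\tag{3.4}$$

Let $f^\flat$ be $f$ clipped to $[-2B^2\ell^2,2B^2\ell^2]$. For $k\in b$, (3.3) gives
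$$|f(X_k)-f^\flat(X_k)-F_b|\le B(Y_b-2B\ell^2)_++4B^2\ell^2\iota_b .$$
Sum this over $k$, using (3.4), $|b|\le2\ell$ and $\sum_b|b|\iota_b\le NJ$. We get
$$|S_n-S_n'|\le\Big|\sum_kf^\flat(X_k)\Big|+c\ell Z_0+c\ell\sum_k\Big(\xi_k-\frac\ell{4B}\Big)_++c\ell^3J .$$

For large $n$, each of the four terms exceeds $\varepsilon n/4$ with probability at most $\exp(-c'n/\ell^4)$, for the following reasons.

* For the first, $\mu(f^\flat)\to0$, and Lemmas 3.2(a) and 3.3 apply to $\pm(f^\flat-\mu(f^\flat))$.
* For the second, (E) and Jensen's inequality show that $Z_0$ has a finite exponential moment.
* For the third, they show that $\mathbb E[e^{\theta_0\xi_k}\mid\text{past}]\le c$. The exponential moment of order $\theta_0$ of the sum is thus at most $(1+ce^{-\theta_0\ell/(4B)})^n$, which tends to $1$.
* For the fourth, use (3.2). ∎

**Proof of Theorem 2.2.** We keep $\mu(f)=0$, which does not change the numbers $a_U$.

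(a) Suppose $P_jf$ is not essentially bounded above, and fix $0<\varepsilon<1$. Condition on the first $\lfloor\varepsilon n\rfloor$ indices being equal to $j$. During those steps the states are independent and identically distributed given $X_0$. Afterwards the chain is stationary and ergodic. Under this conditioning, therefore, $\bar f_n-\varepsilon P_jf(X_0)\to0$ in probability. Hence
$$\mathbb P(\bar f_n>t)\ge N^{-\varepsilon n}\big(\mu(P_jf>2t/\varepsilon)-o(1)\big).$$
Let $n\to\infty$ and then $\varepsilon\to0$.

Suppose instead that all $P_jf$ are essentially bounded above. Truncating below, choose essentially bounded $g_j\ge P_jf$ with $\mu(g_j)\le t/4$. Put $g=N^{-1}\sum_jg_j$. Then
$$f(X_k)\le Q_{\sigma_k}f(X_k)+(g_{\sigma_k}-g)(X_{k-1})+g(X_{k-1}).$$
The first two terms are martingale differences with uniformly bounded conditional exponential moments, by (E). Their averages exceed $t/4$ with exponentially small probability. By Lemmas 3.2(a) and 3.3, the average of the last term exceeds $t/2$ with exponentially small probability.

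(b) Let $A=\min_Ua_U\Lambda_U^p$ and
$$\Psi(z)=\inf_{s>0}\{s+A(z/s)^p\}=(p+1)\big[A(z/p)^p\big]^{1/(p+1)}.$$
By Lemma 3.4 with $\beta>p/(p+1)$, and continuity of $\Psi$, it suffices to show that
$$\log\mathbb P(S_n'>nt)\sim-\Psi(nt)\qquad\text{for all }t>0 .$$

*Upper bound.* Let $H$ be the maximum of $f_U(X_k)_+/\Lambda_U$ over $1\le k\le n$ and nonempty proper subsets $U$. Then $S_n'\le HJ$. The variable $J$ depends only on the indices, and each $X_k$ has law $\mu$ conditionally on the indices. For fixed $0<\theta<1$, a union bound gives, on $\{J>0\}$,
$$\mathbb P(S_n'>nt\mid\sigma_1,\dots,\sigma_n)\le cn\,e^{-\theta A(nt/J)^p}\le cn\,e^{\theta J-\theta\Psi(nt)}.$$
On $\{J=0\}$ we have $S_n'=0$. Take expectations, use (3.2), and let $n\to\infty$ and then $\theta\to1$.

*Lower bound.* Let $U$ attain $A$, and let $s\le n/2$ be a multiple of $\ell$. Consider the event that $U_b=U$ on the first $s/\ell$ blocks and that all later blocks are complete. Its probability is at least
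$$e^{-s\Lambda_U}\big(1-nNe^{-\ell/N}\big).$$
It is independent of $X_0$, and on it $S_n'=sf_U(X_0)$. For large $n$, therefore,
$$\mathbb P(S_n'>nt)\ge\tfrac12e^{-s\Lambda_U}\mu(f_U>nt/s).$$
Choose $s$ so that $s\Lambda_U$ is asymptotic to the minimizer in $\Psi(nt)$. Then $s\asymp n^{p/(p+1)}$, and the right side is $e^{-(1+o(1))\Psi(nt)}$. ∎

It remains to prove Theorem 2.3. Put $\kappa=(1-\varrho)^{-1}=\|G\|$. We argue by conditioning on coordinates, as in the theory of spectral independence [4]. The difficulty is that a value of very small probability can move a conditional mean by a large amount, and $L^2$ estimates do not control this effect.

A *reduction* of $\mu$ on $U$ is a law obtained by fixing some coordinates outside $U$, at values where the conditional density is normalizable, and then taking the marginal on $E^U$. Marginals of reductions are reductions, and so are their conditional laws given almost every value of a coordinate.

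A conditional law of $\mu$ is a Gibbs measure with coefficients at most $r_{ij}$. By Lemma 3.3, every reduction $\lambda$ therefore has pairwise maximal correlations at most $G_{ij}$, and
$$\operatorname{Var}_\lambda\Big(\sum_i\varphi_i(x^i)\Big)\le\kappa\sum_i\operatorname{Var}_\lambda\varphi_i,\qquad\operatorname{Var}_\lambda f\le\frac\kappa4|\operatorname{osc}f|^2 .\tag{3.5}$$
For $A\subset[N]$, let $G_A^\circ$ be the principal submatrix of $G$ with its diagonal replaced by zero.

**Lemma 3.5.** *Let $\lambda$ be a reduction on $U$, and let $A\subset U$. Suppose $\eta,s>0$ satisfy $\|G_A^\circ\|\le\eta$ and $6\eta se^s\le1$. For any Borel sets $B_i$, the count $F=\sum_{i\in A}1_{B_i}(x^i)$ satisfies*
$$\log\lambda(e^{sF})\le2se^s\lambda(F).$$

*Proof.* We use induction on $|A|$, for all reductions at once. The empty case is trivial. Put $k=2se^s$, and suppose that
$$\mathcal D(F):=\log\lambda(e^{sF})-k\lambda(F)>0 .$$

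Let $F_i=F-1_{B_i}(x^i)$ and $t_i(y)=\lambda(F_i\mid x^i=y)-\lambda(F_i)$. The correlation bounds give
$$\|t_i\|_{L^2(\lambda)}\le\sum_{j\in A\setminus\{i\}}G_{ij}\,\lambda(x^j\in B_j)^{1/2},$$
so $\sum_i\lambda(t_i^2)\le\eta^2\lambda(F)$. Let $F'$ be the count for the sets $B_i'=B_i\cap\{t_i>2\eta\}$. By Chebyshev's inequality, $\lambda(F')\le\lambda(F)/4$.

Let $\nu\propto e^{sF}\lambda$. Apply the induction hypothesis to $F_i$ given $x^i=y$. For almost every $y\in B_i\setminus B_i'$, the density of the $i$-th marginal of $\nu$ with respect to that of $\lambda$ is at most
$$\frac{e^s\,e^{k(\lambda(F_i)+2\eta)}}{\lambda(e^{sF})}\le e^{s+2k\eta}\le2e^s .$$
By Jensen's inequality,
$$\log\lambda(e^{sF})-\log\lambda(e^{sF'})\le s\,\nu(F-F')\le k\,\lambda(F-F').$$
So $\mathcal D(F')\ge\mathcal D(F)$. Repeating the construction produces counts whose means tend to $0$ and for which $\mathcal D$ stays at least $\mathcal D(F)$. This is impossible, since the counts are bounded by $N$. ∎

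**Proof of Theorem 2.3.** The inequality $\varrho\le r$ is Lemma 3.3(a). Part (b) follows from (a) and Lemmas 3.2(b) and 3.3(b), with the single projection $\Pi$. We prove (a).

*Step 1. A weighted extremal problem.* Set
$$L=\lceil224\kappa\rceil,\qquad s_1=28L,\qquad\zeta=(12\kappa s_1e^{s_1})^{-1}.$$
The positive vector $y=\sum_{k\ge0}(2\kappa)^{-k}G^k\mathbf 1$ satisfies $Gy\le2\kappa y$. So the numbers $p_{ji}=G_{ji}y_i/(2\kappa y_j)$ satisfy $\sum_ip_{ji}\le1$. For $j\in U$, put
$$\psi_j(U)=\sum_{\substack{i_1,\dots,i_L\in U\setminus\{j\}\\ \text{distinct}}}p_{ji_1}\cdots p_{ji_L}\in[0,1],$$
the sum being over ordered tuples. Given positive numbers $b_j$, define
$$\Omega(U)=\Omega_0+\Omega_1,\qquad\Omega_0=\sum_{j\in U}b_j^2,\qquad\Omega_1=\zeta^{-L}\sum_{j\in U}b_j^2\psi_j(U).$$
Let $\Delta_i=\Omega(U)-\Omega(U\setminus\{i\})$. Each term of $\Omega_1$ involves $L+1$ distinct indices. Hence
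$$\Delta_i\ge b_i^2,\qquad\sum_{i\in U}\Delta_i=\Omega_0+(L+1)\Omega_1 .\tag{3.6}$$

Write $\Phi_\lambda(f)=\log\lambda(e^f)-\lambda(f)$. Let $K$ be the supremum of $\Phi_\lambda(f)/\Omega(U)$ over all nonempty $U$, all reductions $\lambda$ on $U$, all positive $(b_i)$, and all $f:E^U\to\mathbb R$ with $\operatorname{osc}_i(f)\le b_i$. Hoeffding's lemma gives $K\le N/8<\infty$. We claim that
$$K\le4\kappa^2s_1e^{s_1}.\tag{3.7}$$
This implies (a), because $\Omega\le(1+\zeta^{-L})\Omega_0$ and $\zeta^{-L}=e^{O(\kappa^2)}$.

Suppose (3.7) fails. With $\varepsilon=1/(4Ns_1)$, choose $U,\lambda,(b_i)$ and a centered $f$ such that
$$\Phi_\lambda(f)\ge K\Omega-\varepsilon',\qquad\Omega:=\Omega(U),\quad\varepsilon':=\varepsilon K\Omega .$$
Since $\Phi_\lambda(f)\le\sum_ib_i\le\sqrt{N\Omega}$, we have $K\Omega\le4N/K\le N$. Thus $\varepsilon'\le1/4$.

*Step 2. Removing one coordinate.* Freezing the $i$-th argument of $f$ changes $f$ by at most $b_i$. Applying the definition of $K$ to the marginal on $U\setminus\{i\}$ gives
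$$K\Delta_i\le2b_i+\varepsilon'\le\tfrac12K\Delta_i+2/K+\varepsilon' .$$
Since $K\ge8$, it follows that $K\Delta_i\le1$.

We can also condition on the coordinate. Let
$$\nu\propto e^f\lambda,\qquad g_i=\lambda(f\mid x^i),\qquad v_i=\lambda(g_i^2),\qquad B_i=\{g_i>1\}.$$
The definition of $K$ gives, almost surely,
$$\frac{\lambda(e^f\mid x^i)}{\lambda(e^f)}\le\exp(g_i-K\Delta_i+\varepsilon').$$
Integrate over $\{g_i\le1\}$, using $e^z1_{z\le1}\le1+z+z^2$:
$$1-\nu(x^i\in B_i)\le\exp(-K\Delta_i+\varepsilon'+v_i).$$
As $K\Delta_i\le1$ and $1-e^{-z}\ge z/2$ on $[0,1]$, we obtain
$$K\Delta_i\le2\nu(x^i\in B_i)+v_i+\varepsilon' .\tag{3.8}$$

*Step 3. The entropy cost of the sets $B_i$.* We have $\lambda(x^i\in B_i)\le v_i$. Moreover $\sum_iv_i=\operatorname{Cov}_\lambda(f,\sum_ig_i)$, so (3.5) gives
$$\sum_iv_i\le\kappa\operatorname{Var}_\lambda f\le\kappa^2\Omega/4 .$$
By Jensen's inequality, $\nu(f)\le\log\nu(e^f)$. The relative entropy therefore satisfies
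$$\operatorname{Ent}(\nu|\lambda)=\nu(f)-\Phi_\lambda(f)\le\Phi_\lambda(2f)-2\Phi_\lambda(f)\le3K\Omega .$$

Let $A,\eta,s$ be as in Lemma 3.5, with $s\le s_1$, and let $F$ count the sets $B_i$, $i\in A$. The entropy inequality $s\nu(F)\le\operatorname{Ent}(\nu|\lambda)+\log\lambda(e^{sF})$ yields
$$\nu(F)\le3K\Omega/s+e^s\kappa^2\Omega/2 .$$
Sum (3.8) over $A$ and divide by $K$. Since (3.7) fails,
$$\sum_{i\in A}\Delta_i\le\Big(\frac6s+\frac{2e^s\kappa^2}K+N\varepsilon\Big)\Omega\le\frac7s\,\Omega .\tag{3.9}$$

*Step 4. Two choices of $A$.* First take $A=U$, $\eta=\kappa$ and $s=1/(8\kappa)$. By (3.6) and (3.9), $(L+1)\Omega_1\le56\kappa\Omega$, so $\Omega_1\le\Omega/4$. The set $U'=\{j\in U:\psi_j(U)\le\zeta^L\}$ therefore satisfies
$$\sum_{j\in U'}b_j^2\ge\Omega_0-\Omega_1\ge\Omega/2 .$$

We now select a weakly correlated part of $U'$, in the spirit of the paving of nonnegative matrices [2]. For $j\in U'$, let $M_j$ consist of the $L-1$ indices $i\in U\setminus\{j\}$ with the largest $p_{ji}$, or of all of them if there are fewer. Summing successively over $i_L,\dots,i_1$ shows that
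$$\psi_j(U)\ge\Big(\sum_{i\in U\setminus(M_j\cup\{j\})}p_{ji}\Big)^L .$$
So the sum in parentheses is at most $\zeta$.

Join $i,j\in U'$ when $i\in M_j$ or $j\in M_i$. Every nonempty subgraph has a vertex of degree at most $2L-2$, so this graph has a proper coloring with $2L-1$ colors. Some color class $A$ then satisfies
$$\sum_{i\in A}\Delta_i\ge\sum_{i\in A}b_i^2>\frac\Omega{4L}.$$
For $j\in A$ we have $\sum_{i\in A\setminus\{j\}}G_{ji}y_i\le2\kappa\zeta y_j$. As $G_A^\circ$ is symmetric with nonnegative entries, $\|G_A^\circ\|\le2\kappa\zeta$. Thus (3.9) applies with $\eta=2\kappa\zeta$ and $s=s_1$, and gives
$$\sum_{i\in A}\Delta_i\le\frac{7\Omega}{s_1}=\frac\Omega{4L}.$$
This contradiction proves (3.7). ∎

Part (a) of Theorem 2.3 is, up to the constant, the inequality of McDiarmid [10] for independent coordinates.
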